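# On Deterministic Policies in Generative Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Imitation Learning (GAIL) compares a learner with an expert through the $\mathcal R$-distance, the largest gap in average reward over a reward class $\mathcal R$. We ask how close a deterministic policy can get to a randomizing expert in this distance. We allow arbitrary dynamics, including deterministic ones, subject to restarts at rate $1/\tau$. Let $p$ bound the stationary probability of every state at which the expert randomizes. We prove: (1) for every finite reward class, the worst-case error of the best deterministic policy is $p$ times the hereditary discrepancy of $\mathcal R$, up to logarithms and a polynomial in $\tau$, and a polynomial-time algorithm attains it; (2) on general state spaces, every finite list of average rewards can be matched exactly if and only if $p=0$. For kernel rewards with $q$ features and fixed $\tau$, the error is $\tilde O(p\sqrt q)$, whereas sampling one action per state loses order $\sqrt p$. Earlier exact results require every transition to be atomless. Our main tool is a potential built from random spanning forests, which keeps trajectories from merging while the policy is rounded.

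## 1 Introduction

Controllers for robots and vehicles are often required to act reproducibly: the same state should trigger the same action. The experts they learn from, whether people or policies trained by reinforcement learning, usually randomize. GAIL (Ho and Ermon, 2016) does not ask the learner to copy each decision, but only to match long-run averages. This leaves open whether the learner needs to randomize at all.

Specifically, consider a Markov Decision Process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$ and transition kernel $P$. A policy $\pi$ has a stationary state-action distribution $\rho_\pi$ and average reward $\mathbb E_\pi r=\int r\,d\rho_\pi$. Chen et al. (2020) measure imitation of an expert $\pi^*$ by
$$d_{\mathcal R}(\pi,\pi^*)=\sup_{r\in\mathcal R}\,[\mathbb E_\pi r-\mathbb E_{\pi^*}r],$$
where $\mathcal R=-\mathcal R$. They bound the error of GAIL by a statistical term plus $\inf_\pi d_{\mathcal R}(\pi,\pi^*)$, and they remark that quite different policies may be close in this distance. We study the following question:

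> How large is $\inf_\pi d_{\mathcal R}(\pi,\pi^*)$ when $\pi$ ranges over deterministic stationary policies?

Known ways of removing randomization are of two kinds.

- **Purification.** Dvoretzky, Wald and Wolfowitz (1951) eliminate randomization in one-step problems with an atomless state distribution. Feinberg and Piunovskiy (2019) extend this to discounted and uniformly absorbing MDPs; see also Dufour and Prieto-Rumeau (2025). Their theorem needs the initial law and every $P(\cdot\mid s,a)$ to be atomless. It therefore excludes finite MDPs and deterministic simulators.

- **Linear programming.** Any $q$ average rewards can be matched by a policy that randomizes in at most $q$ states (Ross, 1989; Feinberg and Shwartz, 1996). Rounding these states is cheap if *every* policy gives every state small mass. Otherwise nothing in the argument limits their mass.

We assume only that the *expert* spreads its mass, which creates three difficulties. 1) The distribution $\rho_\pi$ is nonlinear in $\pi$, so the task is not one of balancing fixed vectors. 2) Under a deterministic policy, trajectories that meet take the same action, so rounding can turn light states into heavy ones. 3) States are revisited, so even independent rounding is biased.

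Our contributions are as follows.

- We bound the error of the best deterministic policy by the hereditary discrepancy of the reward class, and we give a lower bound of the same form for every class. A randomized polynomial-time algorithm attains the upper bound.

- We give a necessary and sufficient condition for exact deterministic imitation. For discounted problems with finitely many actions, this removes the atomless-transition hypothesis from the Feinberg–Piunovskiy theorem.

Two further lines of work are related. When states are drawn independently of the past, our problem is classical discrepancy minimization, where sharper logarithmic factors are known (Banaszczyk, 1998; Jiang and Reis, 2022). We borrow from this area the use of random walks (Bansal, 2010; Lovett and Meka, 2015) and of exponential weights whose large eigendirections are blocked (Levy et al., 2017). On a graph, a deterministic policy is a confluent flow. Chen et al. (2006) round flows to random forests, and Chen et al. (2007) obtain logarithmic congestion. Those results concern congestion, and they neither preserve rewards nor allow stochastic transitions.

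**Notation.** Policies are stationary, $|\mathcal A|\ge2$, and logarithms are natural. For a measure $x$ on $\mathcal S\times\mathcal A$, we write $x(s)=\sum_a x(s,a)$ and $\langle x,r\rangle=\int r\,dx$. The letter $C$ denotes absolute constants unless stated otherwise, and $\tilde O$ hides logarithmic factors.

## 2 Deterministic Imitation under the $\mathcal R$-distance

We begin with two complexity measures of a reward class.

**Definition 1.** For a class $\mathcal R$ of functions on a set $\mathcal Z$, such as $\mathcal S\times\mathcal A$, define the hereditary discrepancy and the determinant bound by
$$\mathrm{disc}_N(\mathcal R)=\sup_{j\le N,\ z_i\in\mathcal Z}\ \min_{\epsilon\in\{\pm1\}^j}\ \sup_{r\in\mathcal R}\Big|\sum_{i=1}^j\epsilon_ir(z_i)\Big|,$$
$$\Delta_N(\mathcal R)=\sup_{j\le N,\ z_i\in\mathcal Z,\ r_l\in\mathcal R}\big|\det\big(r_l(z_i)\big)_{l,i\le j}\big|^{1/j}.$$

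Lovász, Spencer and Vesztergombi (1986) proved that $\Delta_N(\mathcal R)\le2\,\mathrm{disc}_N(\mathcal R)$. Taking $j=1$ shows that $\|r\|_\infty\le\Delta_N(\mathcal R)$ for all $r\in\mathcal R$.

Next come the assumptions on the MDP and the expert.

**Assumption 1.** There are $\tau\ge1$ and a distribution $\nu$ such that $P(\cdot\mid s,a)\ge\nu/\tau$ for all $(s,a)$.

Under Assumption 1, the process restarts from $\nu$ with probability $1/\tau$ at each step. It otherwise follows the kernel $K=P-\nu/\tau$, which may move each pair to a single state. The stationary distribution $\rho_\pi$ is unique. It is the normalized discounted occupancy measure used by Ho and Ermon (2016), with discount factor $1-1/\tau$. The assumption implies the geometric mixing conditions of Chen et al. (2020).

**Assumption 2.** The space $\mathcal S$ is finite. Let $F$ be the set of states where $\pi^*(\cdot\mid s)$ is not a point mass. Then $\rho_{\pi^*}(s)\le p$ for all $s\in F$, where $0<p\le1/\tau$.

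Assumption 2 places no restriction on other policies. Throughout, let
$$N=\lfloor1/(\tau p)\rfloor,\qquad k=\lceil\log(e\tau|\mathcal A|/p)\rceil\ge2 .$$

**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, for every finite symmetric class $\mathcal R$ with $|\mathcal R|\ge2$, there is a deterministic policy $\hat\pi$ such that*
$$d_{\mathcal R}(\hat\pi,\pi^*)\le Ck^8\,\tau^3p\,\Delta_N(\mathcal R)\sqrt{\log|\mathcal R|}=\tilde O\big(\tau^3p\,\mathrm{disc}_N(\mathcal R)\big).\tag{1}$$

**Proof Sketch.** We move the occupancy measure by small mean-zero steps that lower the causal entropy and barely affect the most violated rewards. Such directions exist as long as no randomizing state is heavy.

To keep states light, we track the probability $\Psi$ that $k$ independent starting points fall in one tree of a random spanning forest. This probability is tiny for the expert, and it is at least the $k$-th power of the probability of visiting any given state of $F$. It is also exactly affine in the occupancy measure when the policy changes at one state. Only interactions between different states can therefore raise it on average, and these are weak when we move a sparse random set of states. Theorem 4 makes this precise, and Appendix B contains the full proof. ∎

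Discrepancy is also necessary. Subtracting a constant from a reward does not change $d_{\mathcal R}$, so we may normalize all rewards to vanish at one point.

**Theorem 2.** *Let $\mathcal R$ be a symmetric class of functions on a finite set $\mathcal Z$, all vanishing at $z_0$. For any $\tau\ge1$ and $0<p\le1/\tau$, there are a two-action MDP with state-action pairs labelled by points of $\mathcal Z$, and an expert, such that Assumptions 1 and 2 hold and every deterministic policy satisfies*
$$d_{\mathcal R}(\pi,\pi^*)\ge\tfrac12\,\tau p\,\mathrm{disc}_N(\mathcal R).$$

For every finite class, the two theorems differ only by $\tau^2$ and logarithms. We now apply them to the two reward classes of Chen et al. (2020).

**Example 1: Reproducing Kernel Reward Function.** Let $\mathcal R=\{\theta^\top g:\|\theta\|_2\le1\}$, where $g:\mathcal S\times\mathcal A\to\mathbb R^q$ is scaled so that $\|g(s,a)\|_2\le1$.

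**Corollary 1.** *Under Assumptions 1 and 2, some deterministic policy satisfies*
$$\|\mathbb E_{\hat\pi}g-\mathbb E_{\pi^*}g\|_\infty\le Ck^8\tau^3p\sqrt{\log 2q},$$
*and hence $d_{\mathcal R}(\hat\pi,\pi^*)=\tilde O(\tau^3p\sqrt q)$. For $q\le N$, there are instances in which every deterministic policy has $d_{\mathcal R}\ge\tau p\sqrt q/2$.*

By comparison, drawing one action per state independently from $\pi^*$ can incur an error of order $\sqrt p$ even when $q=\tau=1$.

**Example 2: Neural Network Reward Function.** Let $\mathcal R$ consist of bias-free ReLU networks with $D$ layers, widths at most $d$ and spectral norms at most one. Their inputs are state-action features in $\mathbb R^{d_0}$ of norm at most $\sqrt2$, where $2\le d_0\le d$.

**Corollary 2.** *Under Assumptions 1 and 2, some deterministic policy satisfies*
$$d_{\mathcal R}(\hat\pi,\pi^*)=\tilde O\big(\tau^2(\tau p)^{1/2+1/d_0}\,d\sqrt D\big).$$

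When the atoms vanish altogether, imitation becomes exact. Define $F$ as in Assumption 2.

**Theorem 3.** *Let $\mathcal S$ be a standard Borel space, and let Assumption 1 hold. The following are equivalent:*

1. *$\rho_{\pi^*}(\{s\}\times\mathcal A)=0$ for every $s\in F$.*
2. *For every $q$ and every bounded measurable $g:\mathcal S\times\mathcal A\to\mathbb R^q$, some deterministic policy satisfies $\mathbb E_{\hat\pi}g=\mathbb E_{\pi^*}g$.*

Under condition 1, kernel GAIL therefore has a deterministic solution at distance zero, however many features it uses. More generally, the infimum over deterministic policies is zero for every bounded class with finite $\ell_\infty$ covering numbers.

**Remark 1 (The Cost of Determinism versus Generalization).** Suppose kernel GAIL is solved over deterministic policies to accuracy $\epsilon$, using $n$ stationary demonstrations of length $T$. Combining Corollary 1 with Corollary 1 of Chen et al. (2020) gives, with high probability,
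$$d_{\mathcal R}(\hat\pi,\pi^*)\le\tilde O\Big(\sqrt{q\tau/(nT)}+\tau^3p\sqrt q\Big)+\epsilon .$$
For fixed $\tau$ and $p\asymp1/|\mathcal S|$, the statistical term dominates until $nT$ is about $|\mathcal S|^2$. This is long after the data have shown the expert randomizing at a typical state.

**Remark 2 (Mixing of the Expert Is Not Enough).** Assumption 1 cannot be replaced by mixing of the expert alone. Let the action *stay* keep the state, and let *jump* draw a uniform state. The expert that picks each with probability $1/2$ mixes in constant time, and its atoms have mass $1/|\mathcal S|$. A deterministic policy either never stays or is eventually absorbed. Its long-run frequency of *stay* is thus $0$ or $1$, whereas the expert's is $1/2$.

## 3 Computation of Deterministic Policies

Optimizing over deterministic policies under reward constraints is NP-hard (Feinberg, 2000). Nevertheless, the bound (1) can be attained efficiently, given the MDP and the policy $\pi^*$ to be rounded.

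### 3.1 Occupancy Measures and Rounding Directions

Call the part of a trajectory between consecutive restarts an *episode*. Under every policy, its length is geometric with mean $\tau$. The expected visit counts of an episode are $x=\tau\rho_\pi$. These *occupancy measures* are exactly the nonnegative solutions of
$$x(s')=\nu(s')+\sum_{s,a}x(s,a)K(s'\mid s,a),\tag{2}$$
and $\pi(a\mid s)=x(s,a)/x(s)$ wherever $x(s)>0$. Let $h(s)$ be the probability that an episode visits $s$. Let $o_{s,a}$ be the expected visit counts of an episode that starts with $(s,a)$ and then follows $\pi$.

At each state, choose $\mathcal B_s\subseteq\mathcal A$ maximizing $\sigma_s^2=\pi(\mathcal B_s\mid s)(1-\pi(\mathcal B_s\mid s))$, and set
$$\xi_s(a)=\mathbf 1\{a\in\mathcal B_s\}-\pi(\mathcal B_s\mid s).$$
Under $\pi(\cdot\mid s)$, this function has mean zero, variance $\sigma_s^2$ and mean absolute value $2\sigma_s^2$.

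Let $\varepsilon_s=1-\max_a\pi(a\mid s)$, and let $\mathrm{Ent}_s$ be the entropy of $\pi(\cdot\mid s)$. Then
$$\varepsilon_s\le5\sigma_s^2,\qquad\sigma_s^2\le\mathrm{Ent}_s\le\varepsilon_s\log(e|\mathcal A|/\varepsilon_s).\tag{3}$$
For the first inequality, use the most likely action if its probability is at least $1/3$, and otherwise a set of probability in $[1/3,2/3]$. The other two follow by grouping actions in the entropy.

Finally, define
$$v_s=x(s)\sigma_s^2,\qquad H_s=x(s)\,\mathrm{Ent}_s,\qquad y_s=\sum_a x(s,a)\,\xi_s(a)\,o_{s,a}.$$
Differentiating (2) shows that $y_s$ is the derivative of $x$ at $t=0$ when $\pi(\cdot\mid s)$ is multiplied by $1+t\xi_s$.

### 3.2 Sparse Random Walk Algorithm

Write $\Delta=\Delta_N(\mathcal R)$. Any upper bound on it may be used instead, with the corresponding change in (1). Set
$$B=\log|\mathcal R|,\qquad L=C_0\tau k^2,\qquad X=L\tau p,$$
$$\lambda=\frac{c_0\sqrt B}{k^{5/2}LX\Delta},\qquad Q=\Big(\frac{2|\mathcal S||\mathcal A|\tau(1+B)}{p}\Big)^{C_1},$$
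where $C_0$, $1/c_0$ and $C_1$ are large absolute constants, chosen in this order. At the current occupancy measure $x$, define
$$m_s=\frac{v_s}{X+H_s},\qquad M=\sum_s\log\Big(1+\frac{H_s}X\Big),\qquad\Phi=\frac1B\log\sum_{r\in\mathcal R}e^{\lambda\langle x/\tau-\rho_{\pi^*},\,r\rangle}.$$
Let $(w_r)$ be the probability vector proportional to the terms of the last sum. Call $s$ *active* if $m_s>1/(10k|\mathcal S|)$. Let $m$ be the sum of $m_s$ over active states, and put
$$\alpha=\frac{m}{24L^2(1+M)}.$$

The algorithm starts at $x=\tau\rho_{\pi^*}$. While an active state exists, it repeats three steps.

1. Form a set $I$ by including each active $s$ independently with probability $\alpha m_s$.
2. Form the matrix $V_{r,s}=\sqrt{w_r}\,\langle y_s,r\rangle/(\tau\sqrt{m_s})$, for $r\in\mathcal R$ and $s\in I$. Let $\Pi$ project orthogonally onto eigenvectors for the $\lceil|I|/2\rceil$ smallest eigenvalues of $V^\top V$. Set $b=\Pi\epsilon$, with $\epsilon$ uniform on $\{\pm1\}^I$.
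3. Set $y=\sum_{s\in I}b_sy_s/\sqrt{m_s}$, and update $x\leftarrow x+Q^{-2}y$.

It then returns the policy that takes a most likely action at each state.

**Theorem 4.** *In the setting of Theorem 1, with probability at least $1/2$, the algorithm stops within $24kQ^5$ iterations and returns a deterministic policy satisfying (1).*

Each iteration needs one matrix inversion and one eigendecomposition of polynomial size. The error of the output can be computed, so repetition amplifies the success probability. Theorem 4 implies Theorem 1.

**Proof Sketch.** With the forest probability $\Psi$ defined in Appendix B.1, we use the nonnegative potential
$$\mathcal E=\log\big(1+\Psi/X^{k-1}\big)+\log(1+M)+\Phi.$$
Its three terms control heavy states, remaining randomness and imitation error. The algorithm never evaluates $\Psi$.

**Lemma 1.** *If $\mathcal E(x)\le8k$ and some state is active, then one iteration lowers $\mathcal E$ in expectation by at least $1/(3Q^5)$.*

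The potential starts below $2k$. A stopping argument then shows that the walk is likely to end with $\mathcal E\le8k$. At that point $d_{\mathcal R}\le B\Phi/\lambda\le8kB/\lambda$. ∎

## 4 Discussions

The results have two readings. A learner loses little in $\mathcal R$-distance by being deterministic. Conversely, a small $\mathcal R$-distance is no evidence that the learner has acquired the expert's randomness. When unpredictability matters, it has to come from elsewhere, such as the entropy regularizer.

Several questions remain open. We have not determined the exponent of $\tau$, which lies between one and three. The logarithmic congestion bound for confluent flows suggests the smaller value. We also have not treated continuous action spaces, which Feinberg and Piunovskiy allow, or MDPs in which all policies mix but no restarts occur.

## A Proofs in Section 2

### A.1 Proof of Theorem 2

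Choose $z_1,\dots,z_j$ attaining $\mathrm{disc}_N(\mathcal R)$. Take states $s_1,\dots,s_j,u_0,\dots,u_j$, with $\nu(s_i)=\tau p$ and the remaining mass on $u_0$. Unless a restart occurs, the dynamics are as follows:

- action $+$ takes $s_i$ to $u_i$;
- action $-$ takes $s_i$ to $u_0$;
- each $u_i$ stays fixed.

Label $(s_i,+)$ and $(u_i,\cdot)$ by $z_i$, and label $(s_i,-)$ by $z_0$.

The expert is uniform at each $s_i$ and deterministic elsewhere. Each $s_i$ has stationary mass $p$, and episodes that start there occupy a fraction $\tau p$ of the time. A deterministic policy with actions $\epsilon_i$ at $s_i$ therefore has
$$\mathbb E_\pi r-\mathbb E_{\pi^*}r=\frac{\tau p}2\sum_i\epsilon_ir(z_i).\qquad∎$$

### A.2 Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 to $\{\pm g_1,\dots,\pm g_q\}$. A nonsingular matrix in Definition 1 uses each coordinate of $g$ at most once, so its columns have norm at most one. Hadamard's inequality gives $\Delta_N\le1$. For the lower bound, apply Theorem 2 with $g(z_0)=0$ and $g(z_1),\dots,g(z_q)$ orthonormal.

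For Corollary 2, all rewards are 1-Lipschitz and vanish at the origin. By volume comparison, any $i\ge2$ points in the ball of radius $\sqrt2$ include two within distance $6i^{-1/d_0}$. Removing such points one at a time, we can order any $j$ inputs so that the $i$-th is within $6i^{-1/d_0}$ of an earlier one.

Subtracting the corresponding earlier columns preserves the determinant. Afterwards column $i$ has norm at most $6\sqrt j\,i^{-1/d_0}$, including for $i=1$. Hadamard's inequality gives $\Delta_N\le CN^{1/2-1/d_0}$.

Covering the weight matrices, as in Chen et al. (2020), yields a symmetric $p$-net of $\mathcal R$ in $\ell_\infty$ with log-cardinality at most $Cd^2D\log(eDd/p)$. Apply Theorem 1 to this net and add $2p$. ∎

### A.3 Proof of Theorem 3

Suppose condition 1 fails at $s$. The expert then gives positive mass to two pairs $(s,a)$ and $(s,a')$. No deterministic policy matches both of their indicators.

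Now suppose condition 1 holds. In this proof $C$ may depend on $\tau$ and $|\mathcal A|$. We read (2) as an identity of measures, and write $x_{\mathcal S}$ for the state marginal of $x$ and $K_\pi$ for the state kernel induced by $K$ and $\pi$. Define
$$v=\int\sigma_s^2\,dx_{\mathcal S}\le\tau/4,\qquad H=\int\mathrm{Ent}_s\,dx_{\mathcal S}.$$

**One step.** Let $x$ be an occupancy measure with $v>0$ and with no atom at a randomizing state. Set
$$\ell=\lceil\tau\log(2\tau/v)\rceil\ge\tau,\qquad x_{<\ell}=\sum_{t<\ell}\nu K_\pi^t,\qquad w=\frac1{4\ell}\,\frac{dx_{<\ell}}{dx_{\mathcal S}}\le\frac1{4\ell}.$$
For a measurable sign function $\epsilon$, let
$$\xi(s,a)=\epsilon(s)w(s)\xi_s(a),\qquad y=\int\xi(s,a)\,o_{s,a}\,dx .$$
The vector $\langle y,g\rangle$ is the $x_{\mathcal S}$-integral of $\epsilon$ times a bounded $\mathbb R^q$-valued function that vanishes at non-randomizing states. Lyapunov's theorem states that a finite atomless $\mathbb R^q$-valued measure has convex range. We may therefore choose $\epsilon$ so that $\langle y,g\rangle=0$.

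The measure $y$ solves the homogeneous version of (2). Its density with respect to $x$ is $\xi(s,a)+f(s)$, where $f\,x_{\mathcal S}=\sum_{j\ge0}(\xi x)KK_\pi^j$. Since $|\xi|\le w$,
$$|f|\,x_{\mathcal S}\le\frac1{4\ell}\sum_{t<\ell}\sum_{j\ge1}\nu K_\pi^{t+j}\le\frac14\,x_{\mathcal S}.$$
Hence $x_\pm=x\pm y$ are occupancy measures with densities in $[1/2,3/2]$ relative to $x$. They have the same integral of $g$, and they have no atoms at randomizing states. Moreover,
$$\|y\|_1\le\tau\int|\xi|\,dx\le v .$$

Their policies satisfy $\pi_\pm/\pi=1\pm\xi/(1\pm f)$. Using $z\log z-z+1\ge(z-1)^2/3$ on $[0,2]$, we obtain
$$H(x)-\frac{H(x_+)+H(x_-)}2=\frac12\sum_\pm\int\mathrm{KL}(\pi_\pm\|\pi)\,(1\pm f)\,dx_{\mathcal S}\ge\frac13\int w^2\sigma_s^2\,dx_{\mathcal S}.$$
The measure $x_{\mathcal S}-x_{<\ell}$ has mass at most $\tau e^{-\ell/\tau}\le v/2$, so $\int w\sigma_s^2\,dx_{\mathcal S}\ge v/(8\ell)$. By Cauchy–Schwarz, one of $x_\pm$ lowers $H$ by at least $v/(192\ell^2)$.

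**Iteration.** Repeat this step from $x_0=\tau\rho_{\pi^*}$. If some $v_j=0$, we are done. Otherwise, (3) and Cauchy–Schwarz give $H_j\le C\sqrt{v_j}$, and so $\ell_j^2\le Cv_j^{-1/4}\le CH_j^{-1/2}$. Therefore
$$\|x_{j+1}-x_j\|_1\le v_j\le C\,\frac{H_j-H_{j+1}}{\sqrt{H_j}}\le2C\big(\sqrt{H_j}-\sqrt{H_{j+1}}\big).$$
The right side is summable. Thus $v_j\to0$, and $x_j$ converges in total variation. The limit solves (2) and has the same integral of $g$ as $x_0$.

The quantity $\int\varepsilon_s\,dx_{\mathcal S}$ is the least mass that $x$ places outside the graph of a measurable map $\mathcal S\to\mathcal A$. It is therefore continuous in total variation. Along the sequence it is at most $5v_j$, so it vanishes at the limit. The limit is thus the occupancy measure of a deterministic policy. ∎

## B Proof of Theorem 4

Section B.1 constructs $\Psi$, and Section B.2 bounds its mixed derivatives. Section B.3 collects estimates on the directions. Sections B.4 and B.5 prove Lemma 1 and the theorem.

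All policies below agree with $\pi^*$ outside $F$. Put $\psi_0=X^{k-1}\ge p^k$.

Let $\ell$ be the total length of $k$ independent episodes. A geometric variable $G$ of mean $\tau$ has $\mathbb Ee^{G/(2\tau)}\le2$, and $\ell^3\le384\tau^3e^{\ell/(4\tau)}$. For large $C_0$, it follows that
$$\mathbb E[\ell^3;\ \ell>L]\le384\,\tau^3\,2^ke^{-L/(4\tau)}\le\frac{\psi_0}{5k}.\tag{4}$$

### B.1 The Forest Potential

Observe an episode only at its visits to $F$, and append a symbol $\dagger$ when it ends. This gives a Markov chain on $F\cup\{\dagger\}$. Its initial law $\bar\nu$ does not depend on $\pi$. Row $s$ of its kernel $\bar K_\pi$ is a linear function of $\pi(\cdot\mid s)$ alone.

Draw a spanning tree directed toward $\dagger$, with probability proportional to $\prod_{s\in F}\bar K_\pi(s,\mathrm{parent}(s))$. Deleting $\dagger$ leaves a forest. Define
$$\Psi(\pi)=\mathbb E\sum_{\text{components }U}\bar\nu(U)^k.$$

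We use two classical facts.

- **Matrix-tree theorem.** The normalizing constant is $Z(\pi)=\det(\mathrm{Id}-\bar K_\pi|_{F\times F})>0$.
- **Wilson's theorem** (Wilson, 1996). The tree can be generated as follows. Start from $\{\dagger\}$ and take the vertices in any order. From each vertex, run the chain until it hits the current tree, and add the loop erasure of this path.

Run the first $k$ walks of this procedure using $k$ independent episodes. Then $\Psi(\pi)=\mathbb P_\pi(\Omega)$, where $\Omega$ is the event that the first walk starts in $F$ and each later walk hits the current tree before $\dagger$. As a set of $k$-tuples of episodes, $\Omega$ does not depend on $\pi$. In particular, $\Psi$ depends on $\pi$ only through $x$.

**Lemma 2.** *The following hold.*

1. *$\Psi(\pi^*)\le2\psi_0$.*
2. *$h(s)^k\le\Psi(\pi)$ for every $s\in F$.*
3. *For every $s\in F$, the map $t\mapsto\Psi(x+ty_s)$ is affine near zero, and $\|y_s\|_1\le2\tau h(s)$.*

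*Proof.* (1) An expert episode visits a given state of $F$ with probability at most $\tau p$. On $\Omega\cap\{\ell\le L\}$, each episode after the first meets a subset of $F$ that has size at most $L$ and is determined by the earlier episodes. Successive conditioning bounds the probability of this by $(L\tau p)^{k-1}=\psi_0$. Now add $\mathbb P(\ell>L)$ and use (4).

(2) Run Wilson's procedure first from $s$, and then from $k$ independent samples of $\bar\nu$. As long as the forest has one component, the next walk joins it with probability at least $h(s)$.

(3) Let $\pi_t$ multiply $\pi(\cdot\mid s)$ by $1+t\xi_s$, for $|t|\le1$. Each tree weight contains exactly one factor from row $s$, so $Z$ and $Z\Psi$ are affine in $t$.

By Cramer's rule, $Zx(u)$ for $u\in F$ is the determinant defining $Z$ with row $u$ replaced by $\bar\nu$. It is affine in $t$, and constant if $u=s$. Hence $Zx(u,a)$ is affine in $t$. The occupancy outside $F$ is a fixed affine function of the occupancy on $F\times\mathcal A$, so all of $Zx$ is affine in $t$.

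Writing $Z(\pi_t)=Z(\pi)(1+ct)$, we obtain, for some constant $c'$,
$$x(\pi_t)=x+\frac t{1+ct}\,y_s,\qquad\Psi(\pi_t)=\Psi(\pi)+\frac t{1+ct}\,c'.$$
This proves affinity.

Next choose $t=\pm1$ with $ct\le0$, which gives $\|y_s\|_1\le\|x(\pi_t)-x\|_1$. Episodes under the two policies agree until they visit $s$, and from that visit each lasts $\tau$ steps in expectation. Hence $\|x(\pi_t)-x\|_1\le2\tau h(s)$. ∎

That $x$ moves along a line is a form of the line theorem of Dadashi et al. (2019). What we need in addition is that $\Psi$ moves linearly with it.

### B.2 Mixed Derivatives

Let $\partial_s$ denote differentiation along the fixed vector $y_s$ in occupancy space. Lemma 2 gives $\partial_s^2\Psi=0$.

**Lemma 3.** $\displaystyle\sum_{s\ne s'}|\partial_s\partial_{s'}\Psi|\le3L^2(\Psi+\psi_0)$.

*Proof.* We work on the support of $x$. With $f_s(u)=y_s(u)/x(u)$, we have
$$\frac{y_s(u,a)}{x(u,a)}=\mathbf 1_{u=s}\,\xi_s(a)+f_s(u).$$
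Differentiate $\log\pi(a\mid u)=\log x(u,a)-\log x(u)$. For $s\ne s'$, this gives
$$\partial_s\log\pi(a\mid u)=\mathbf 1_{u=s}\,\xi_s(a),$$
$$\partial_s\partial_{s'}\log\pi(a\mid u)=-\mathbf 1_{u=s}\,\xi_s(a)f_{s'}(u)-\mathbf 1_{u=s'}\,\xi_{s'}(a)f_s(u).$$

Let $n(u)$ count the visits of the $k$ episodes to $u$, and let $A(u)=\sum_s|f_s(u)|$. Differentiate the likelihood of the episodes inside $\mathbb P_\pi(\Omega)$, which is justified by the geometric tail of $\ell$. We obtain
$$\sum_{s\ne s'}|\partial_s\partial_{s'}\Psi|\le\mathbb E\Big[\mathbf 1_\Omega\Big(\ell^2+2\sum_un(u)A(u)\Big)\Big].\tag{5}$$

Since $\xi_s$ has mean zero, the initial visit in $o_{s,a}$ cancels in $y_s(u)$. Thus $x(u)A(u)$ is at most the expected number of pairs of times $t'<t$ within one episode such that $s_t=u$. Therefore
$$x(u)A(u)\le\sum_t t\,\mathbb P(s_t=u)\le Lx(u)+\sum_{t>L}t\,\mathbb P(s_t=u).$$
Because $\mathbb En(u)=kx(u)$, it follows that
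$$\mathbb E\Big[\mathbf 1_\Omega\sum_un(u)A(u)\Big]\le L\,\mathbb E[\mathbf 1_\Omega\ell]+k\,\mathbb E[\ell^2;\ \ell>L].$$
The right side of (5) is then at most $3L^2\Psi+(3+2k)\,\mathbb E[\ell^2;\ \ell>L]$, and (4) completes the proof. ∎

### B.3 Estimates on the Directions

**Lemma 4.** *At every occupancy measure,*
$$m_s\le1,\qquad m\le\min\{M,N\},\qquad1+M\le6k^2(1+m),\qquad|y_s|\le\tau x\ \text{ entrywise}.$$
*If $\mathcal E\le8k$, then every active state also satisfies $\|y_s\|_1^2/(\tau^2m_s)\le CkX^2$.*

*Proof.* By (3),
$$m_s\le\frac{H_s}{X+H_s}\le\min\{1,\log(1+H_s/X)\}.$$
Also $m\le\sum_sv_s/X\le\tau/X=1/(Lp)\le N$. This proves the first two claims.

Combining (3) with $\log z\le z-1$ gives
$$H_s\le x(s)\varepsilon_s\log\frac{\tau|\mathcal A|}X+\frac{Xx(s)}\tau\le5kv_s+X\rho_\pi(s).\tag{6}$$
We also have
$$\log\Big(1+\sum_sH_s/X\Big)\le\log\big(1+\tau\log|\mathcal A|/p\big)\le k-1.\tag{7}$$
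Now use $\log(1+z)\le(1+\log(1+z))\,z/(1+z)$. Since inactive states contribute at most one to $\sum_sm_s$,
$$M\le k\sum_s\frac{H_s}{X+H_s}\le k\big(5k(m+1)+1\big).$$
This proves the third claim.

Let $o_s=\sum_a\pi(a\mid s)o_{s,a}$. The strong Markov property gives $h(s)o_s\le x$ and $x(s)\le\tau h(s)$. Hence $|y_s|\le x(s)o_s\le\tau x$.

Finally, suppose $\mathcal E\le8k$. Lemma 2 gives $h(s)\le e^8X^{1-1/k}\le e^9X$. The definition of $y_s$ gives $\|y_s\|_1\le2\tau v_s$. Together with Lemma 2 and (6), this yields
$$\frac{\|y_s\|_1^2}{\tau^2m_s}\le4\min\{v_s,h(s)\}^2\,\frac{2X+5kv_s}{v_s}\le8Xh(s)+20k\,h(s)^2\le CkX^2.\qquad∎$$

In particular, the numbers $\alpha m_s$ are valid probabilities. Since $\|b\|_1\le|I|$, the random direction satisfies
$$|y|\le\Lambda x,\qquad\Lambda=\tau|\mathcal S|\sqrt{10k|\mathcal S|}.\tag{8}$$
As $Q\ge2\Lambda$, each update produces an occupancy measure with the same support.

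**Lemma 5.** *If $\mathcal E\le8k$, then $\mathbb E\|Vb\|_2^2\le CkX^2\Delta^2\min\{1,\alpha m\}$.*

*Proof.* Let $W=CkX^2$ be the bound in Lemma 4. Fix $I\ne\emptyset$, and let $j=\min\{\lfloor|I|/2\rfloor+1,N\}$.

By multilinearity in the columns, every $j\times j$ minor of the matrix $\big(\langle y_s,r\rangle/(\tau\sqrt{m_s})\big)_{r,s}$ has square at most $(W\Delta^2)^j$. The product of the $j$ largest eigenvalues of $V^\top V$ is at most the sum of its principal $j\times j$ minors. By Cauchy–Binet, this sum is at most
$$\binom{|I|}j(W\Delta^2)^j\sum_{\substack{\mathcal R'\subseteq\mathcal R\\|\mathcal R'|=j}}\ \prod_{r\in\mathcal R'}w_r\le\binom{|I|}j\frac{(W\Delta^2)^j}{j!}.$$
Hence the $j$-th largest eigenvalue is at most $e^2W\Delta^2|I|/j^2$. The same bound holds for every eigenvalue retained by $\Pi$. Therefore
$$\mathbb E\big[\|Vb\|_2^2\mid I\big]\le e^2W\Delta^2\big(4\cdot\mathbf 1_{I\ne\emptyset}+|I|^2/N^2\big).$$
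To finish, use $\mathbb P(I\ne\emptyset)\le\min\{1,\alpha m\}$, $\ \mathbb E|I|^2\le\alpha m+(\alpha m)^2$ and $\alpha m\le N$. ∎

### B.4 Proof of Lemma 1

Primes denote derivatives along $t\mapsto x+ty$. The law of $y$ is symmetric, so $\mathbb E\,\mathcal E'(0)=0$. Put $\gamma=\alpha m/(1+M)$. We bound the expected second derivative of each term at $t=0$.

**The forest term.** Given $I$, the vector $b$ has covariance $\Pi$, whose entries are at most one in absolute value. Two distinct active states both lie in $I$ with probability $\alpha^2m_sm_{s'}\le\alpha^2\sqrt{m_sm_{s'}}$. Lemmas 2 and 3 give
$$\mathbb E\big(\log(\Psi+\psi_0)\big)''\le\frac{\mathbb E\Psi''}{\Psi+\psi_0}\le3L^2\alpha^2=\frac\gamma8 .$$

**The entropy term.** At each state with $x(s)>0$,
$$H_s''=-\sum_a\frac{y(s,a)^2}{x(s,a)}+\frac{y(s)^2}{x(s)}=-x(s)\,\mathrm{Var}_{a\sim\pi(\cdot\mid s)}\frac{y(s,a)}{x(s,a)}.$$
This equals $-v_sb_s^2/m_s$ for $s\in I$, and zero otherwise. Consequently
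$$M''\le\sum_s\frac{H_s''}{X+H_s}=-\|b\|_2^2.$$
Since $\mathbb E\|b\|_2^2\ge\alpha m/2$, we get
$$\mathbb E\big(\log(1+M)\big)''\le-\frac\gamma2 .$$

**The reward term.** We have $\Phi''\le(\lambda^2/B)\|Vb\|_2^2$. Lemma 4 implies
$$\max\{1,\alpha m\}\ge\frac{1+M}{Ck^4L^2}.$$
Indeed, if $m\le1$ then $1+M\le12k^2$, and if $m>1$ then $m\ge(1+M)/(12k^2)$. It follows that $\min\{1,\alpha m\}\le Ck^4L^2\gamma$. By Lemma 5, for small enough $c_0$,
$$\mathbb E\Phi''\le C\,\frac{\lambda^2}B\,k^5L^2X^2\Delta^2\gamma\le\frac\gamma8 .$$

Adding the three bounds gives $\mathbb E\,\mathcal E''(0)\le-\gamma/4$. An active state exists, so $m>1/(10k|\mathcal S|)$. Lemma 4 then gives $\gamma/4\ge1/Q$ for large $C_1$.

**The remainder.** For $|t|\le1/Q$, (8) gives $|y|\le2\Lambda(x+ty)$. For $j=1,2,3$, the following bounds hold on this interval.

- The $j$-th derivative of the log-likelihood of the episodes is at most $C\Lambda^j\ell$ in absolute value. By (4),
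$$|\Psi^{(j)}|\le C\Lambda^j\,\mathbb E[\mathbf 1_\Omega\ell^3]\le C\Lambda^jL^3(\Psi+\psi_0).$$
- We have $H_s'=-\sum_ay(s,a)\log\pi(a\mid s)$. This identity and the formula for $H_s''$ give $|H_s^{(j)}|\le C\Lambda^j\tau\log(e|\mathcal A|)$.
- Since $|\langle y/\tau,r\rangle|\le\Lambda\Delta$, we have $|\Phi'''|\le C(\lambda\Delta\Lambda)^3/B$.

The arguments of the logarithms in $M$ and in $\log(1+M)$ are at least one. The chain rule therefore bounds $|\mathcal E'''|$ by a fixed polynomial in $|\mathcal S|$, $|\mathcal A|$, $\tau$, $1/p$ and $1+B$. This is at most $Q$ for large $C_1$. Taylor's theorem now yields
$$\mathbb E\,\mathcal E(x+Q^{-2}y)-\mathcal E(x)\le-\frac1{2Q^5}+\frac1{6Q^5}=-\frac1{3Q^5}.\qquad∎$$

### B.5 Proof of Theorem 4

Initially $\Phi=1$, so Lemma 2 and (7) give $\mathcal E\le\log3+k\le2k$.

Stop the walk when no state is active or when $\mathcal E>8k$. By Lemma 1, the stopped potential is a nonnegative supermartingale, so it exceeds $8k$ with probability at most $1/4$. The same lemma bounds the expected stopping time by $6kQ^5$. By Markov's inequality and a union bound, with probability at least $1/2$ the algorithm ends within $24kQ^5$ iterations at a policy $\pi$ with $\mathcal E\le8k$. For this policy,
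$$d_{\mathcal R}(\pi,\pi^*)\le\frac{B\Phi}\lambda\le Ck^{7/2}LX\Delta\sqrt B\le Ck^8\tau^3p\,\Delta\sqrt B .$$

It remains to bound the cost of taking the most likely actions. Since no state is active, (6) gives
$$v_s\le m_s(2X+5kv_s)\le2Xm_s+v_s/2,$$
so $v_s\le4Xm_s$. By (3), the expected number of steps in an episode of $\pi$ at which it departs from $\hat\pi$ is
$$\sum_sx(s)\varepsilon_s\le20X\sum_sm_s\le X.$$
Coupling the two policies until the first departure gives $\|\rho_{\hat\pi}-\rho_\pi\|_1\le2X$. This adds at most $2X\Delta$ to the distance, and (1) follows. ∎
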